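# Sharp Locality Gaps for Knot Selection of B-Spline Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how strong a notion of local optimality must be to certify a good choice of knots in least squares spline regression. We consider splines of fixed degree $p$, $l-1$ equally spaced candidate knots, and a regular design, such as equally spaced data with at least $p+1$ points per knot interval. A set of $K$ knots that no exchange of $r$ knots improves is compared with the best set of $k$ knots, where $K$ is at least a constant multiple of $k$. For $1\le r\le p+1$, $k\ge 2p+3$ and $K\le l/2$, the worst ratio of the sums of squared residuals has exact order $(k/K)\,l^{2(p-r)+3}$. For $r\ge p+2$ the ratio is at most one. The local minima guaranteed by the exact penalty method of Yagishita and Gotoh have an unbounded ratio. We also construct data on which their algorithm, started at zero and with an inactive upper safeguard, ends with a ratio of order at least $k\,l^{2p+1}$, for $k\ge2p+3$ and $k,K$ up to a constant fraction of $l$.

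## 1 Introduction

The fit of a regression spline depends heavily on its knots, and a common practice is to choose a few of them from a fine grid of candidates. Yagishita and Gotoh [17] formulate this choice as a cardinality-constrained least squares problem. They replace the constraint by an exact penalty and apply the proximal gradient algorithm GIST [9]. They prove that every accumulation point is a local minimum with no more than the designated number $K$ of knots. This leaves open how well such a point fits the data.

Free-knot problems have long been known to have poor local minima [11], and many procedures try to improve a solution by adding, deleting or moving knots [8, 15, 19]. The natural strengthening of the guarantee in [17] is therefore optimality under exchanges of $r$ knots. For general sparse regression, exchange conditions were studied by Beck and Eldar [4] and arranged into a hierarchy by Hazimeh and Mazumder [10]. The hierarchy ends at global optimality. We ask at which level it becomes useful for splines.

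The general theory does not answer this question. To compete with the best $k$ variables, single replacements are known to suffice with $O(k\kappa^2)$ variables, where $\kappa$ is the restricted condition number [14]. Axiotis and Sviridenko [3] obtain $O(k\kappa)$ by adaptive regularization. Lin, Mirrokni and Woodruff [12] show, under a small-set expansion hypothesis, that no polynomial-time method can lower the exponent of $\kappa$ in general. In knot selection $\kappa$ has order at least $l^{2p+1}$, so for $p\ge1$ these bounds ask for more knots than there are candidates. Results specific to one dimension include greedy merging with $O(k)$ discontinuous pieces [1] and exact dynamic programming for linear splines [16]. Neither concerns the quality of local solutions.

Under the assumptions of Section 2, we obtain the following results.

- Exchanges of at most $p+1$ knots are not enough. For $k\ge2p+3$ and $C_0k\le K\le l/2$, where $C_0$ is a constant, their worst ratio to the best $k$-knot fit has order $(k/K)l^{2(p-r)+3}$. We prove both the lower and the upper bound (Theorems 3.1 and 3.2).
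- Exchanges of $p+2$ knots are enough. If $K\ge C_0k$, every such local solution is at least as good as the best $k$-knot spline, however many candidates there are (Theorem 3.3).
- The algorithm of [17] can reach a poor local minimum from its own starting point. For the ranges and the safeguard condition in Theorem 3.4, its ratio can have order at least $k\,l^{2p+1}$.

Section 2 sets up the problem and gives the basic example. Section 3 states the results, and Section 4 discusses their limits. The theorems are proved in Appendix A.

## 2 Formulation

We first recall the exact penalty formulation. An example then leads us to the definition of exchange optimality.

### 2.1 B-spline regression and the exact penalty

Fix the degree $p\ge0$. We scale the explanatory variable so that the candidates are $1,\dots,l-1$ and $x_1,\dots,x_n\in[0,l)$. A function is identified with its vector of values at the $x_i$, and we put
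$$\langle u,v\rangle=\frac ln\sum_{i=1}^n u_iv_i .$$
The associated norm is $\|\cdot\|$, and $\|\cdot\|_I$ is its restriction to the points in $I$. Let $\mathcal P$ be the space of polynomials of degree at most $p$. The following is assumed throughout.

**Assumption 2.1.** There is $\mu\ge1$ such that, for every cell $I=[j,j+1)$ with $j=0,\dots,l-1$ and every $q\in\mathcal P$,
$$\mu^{-1}\int_Iq^2\le\|q\|_I^2\le\mu\int_Iq^2 .$$

For example, this holds with $\mu$ depending only on $p$ if $x_i=(i-1)l/n$ and $n\ge(p+1)l$. Indeed, each cell then contains on the order of $n/l$ disjoint sets of $p+1$ well-separated points, and Lagrange interpolation applies to each set. The letters $c,C$ denote positive constants that depend only on $p$ and $\mu$ and may change from line to line.

Let $\varphi_t(x)=(x-t)_+^p$, read as $\mathbf 1_{\{x\ge t\}}$ when $p=0$. For a set $U$ of candidates, let
$$S(U)=\mathcal P+\operatorname{span}\{\varphi_t:t\in U\}.$$
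We write $S$ for the space using all candidates, and $\beta_t(s)$ for the coefficient of $\varphi_t$ in $s\in S$. The usual basis of $S$ is
$$B_j=\frac1{p!}\sum_{i=0}^{p+1}(-1)^i\binom{p+1}{i}\varphi_{j+i},\qquad j=-p,\dots,l-1. \tag{1}$$
Given responses $y\in\mathbb R^n$, let $s_U$ be the orthogonal projection of $y$ onto $S(U)$, and put
$$E(U)=\|y-s_U\|^2,\qquad E_k=\min_{|V|\le k}E(V).$$

We omit the optional roughness penalty, as is mostly done in [17]. Let $\bar y$ and $\ell_t$ be the components of $y$ and $\varphi_t$ orthogonal to $\mathcal P$, and let $L\beta=\sum_t\beta_t\ell_t$. Up to scaling, the reduced problem of [17] is
$$\underset{\beta}{\text{minimize}}\quad F(\beta)=f(\beta)+\gamma T_K(\beta),\qquad f(\beta)=\tfrac12\|\bar y-L\beta\|^2 . \tag{2}$$
Here $T_K(\beta)$ is the sum of all but the $K$ largest of the $|\beta_t|$. It is shown in [17] that every local minimum has at most $K$ nonzero entries if
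$$\gamma>\max_t\|\ell_t\|\,\|\bar y\|. \tag{3}$$

Conversely, suppose that (3) holds, $|U|=K$, and $s_U$ uses all $K$ knots. Then $\beta(s_U)$ is a local minimum of (2). Near this point $F$ equals the convex function $f(\beta)+\gamma\sum_{t\notin U}|\beta_t|$. The partial derivatives of $f$ at the point vanish on $U$ and have absolute value less than $\gamma$ elsewhere.

### 2.2 A motivating example

Let $1\le a\le l-2p-3$. Since $\dim\mathcal P=p+1$, some combination $w_a$ of $B_a,\dots,B_{a+p+1}$ has norm one and is orthogonal to $\mathcal P$. Its knots are among $a,\dots,a+2p+2$, and it vanishes outside $[a,a+2p+2)$.

Any $k\ge2p+3$ consecutive candidates accommodate $k'=\lfloor k/(2p+3)\rfloor$ such functions with disjoint knot ranges. We call their sum $w$ a *packet* on these candidates. It has at most $k$ knots, and $\|w\|^2=k'$.

Suppose $2p+3\le k\le l/4$ and $1\le K\le l/2$. Take a packet $w$ on candidates in $[5l/8,7l/8]$, and for $\theta>0$ set
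$$U=\{1,\dots,K\},\qquad s_0=\sum_{j=-p}^{K-p-1}(-1)^jB_j,\qquad y=w+\theta s_0 . \tag{4}$$
By (1), all contributions to $\beta_t(s_0)$ have the same sign. Hence $s_0\in S(U)$ and $|\beta_t(s_0)|\ge1/p!$ for $t\in U$. Also $\|s_0\|^2\le\mu K$, since $|s_0|\le1$ and $s_0$ vanishes on $[K,l)$.

Every member of $S(U)$ is a polynomial on $[K,l)$ and is thus orthogonal to $w$. Consequently,
$$s_U=\theta s_0,\qquad E(U)=k',\qquad E_k\le\|y-w\|^2\le\mu K\theta^2. \tag{5}$$
So $U$ gives a local minimum of (2) for every $\theta>0$ and every $\gamma$ satisfying (3). Letting $\theta\to0$ shows that local optimality in (2) gives no bound on $E(U)/E_k$.

### 2.3 Exchange optimality

Let $|U|\le K$. An *$r$-exchange* of $U$ is a set $U'$ of candidates with $|U'|\le K$ and $|U'\setminus U|\le r$. We call $U$ *$r$-exchange optimal* if $E(U')\ge E(U)$ for all such $U'$. The new knots may be anywhere, and all coefficients are refitted. This is the cardinality-constrained version of the full swap condition of [10].

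Borrowing a term from facility location [2], we define the *locality gap* $\Gamma_r$. It is the infimum of the numbers $\Gamma\ge0$ such that $E(U)\le\Gamma E_k$ for every $y$ and every $r$-exchange optimal $U$. Here the design, $l$, $k$ and $K$ are fixed.

## 3 Quality of Local Solutions

Our first result says that example (4) resists exchanges even when $\theta$ is very small.

**Theorem 3.1.** *Suppose Assumption 2.1. Let $1\le r\le p+1$, $2p+3\le k\le l/4$ and $1\le K\le l/2$. There is $\theta>0$ such that, in example (4), $E(U')>E(U)$ for every $r$-exchange $U'\ne U$, and*
$$E(U)\ge c\,\frac kK\,l^{2(p-r)+3}E_k .$$

See Appendix A.2 for the proof. The inequalities $E(U')>E(U)$ are strict, so the example survives small perturbations of $y$. The next theorem shows that no example is worse by more than a constant factor.

**Theorem 3.2.** *Suppose Assumption 2.1. There is $C_0=C_0(p,\mu)\ge2$ such that, for $1\le r\le p+1$, $k\ge1$ and $C_0k\le K\le l-1$,*
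$$\Gamma_r\le1+C\,\frac kK\,l^{2(p-r)+3}.$$

The proof is in Appendix A.3. In particular, if the data lie exactly on a $k$-knot spline, every $1$-exchange optimal set with budget $K\ge C_0k$ fits them exactly. The term $\theta s_0$ in Theorem 3.1 shows how small a departure from exact data destroys this property.

A single B-spline has $p+2$ knots. Once that many knots may be exchanged, the dependence on $l$ disappears.

**Theorem 3.3.** *Suppose Assumption 2.1, and let $k\ge1$ and $C_0k\le K\le l-1$, with $C_0=C_0(p,\mu)$ sufficiently large. If $|U|=K$ and $E(U)>E_k$, there is a $(p+2)$-exchange $U'$ with $|U'|=K$ and*
$$E(U')-E_k\le\Big(1-\frac ck\Big)\big(E(U)-E_k\big).$$
*Moreover, $\Gamma_r\le1$ for every $r\ge p+2$.*

The proof is in Appendix A.4. Thus, from any $K$ knots, $O(k\log(1/\varepsilon))$ best exchanges reach a value at most $E_k+\varepsilon E(\emptyset)$. For fixed $p$, each step takes polynomially many least squares fits.

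For cubic splines with $k\ge9$ and $C_0k\le K\le l/2$, the worst ratios are as follows.

| Local minima of (2) | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r\ge5$ |
|---|---|---|---|---|---|
| $\infty$ | $\Theta(kl^7/K)$ | $\Theta(kl^5/K)$ | $\Theta(kl^3/K)$ | $\Theta(kl/K)$ | $\le1$ |

One might still hope that GIST avoids the poor local minima. Recall Algorithm 1 of [17]. Given $\beta$ and a trial value $\eta$, it forms $\beta-\nabla f(\beta)/\eta$. It keeps the $K$ entries of largest magnitude and soft-thresholds the others by $\gamma/\eta$, obtaining $\beta^+$.

The trial is accepted if $F(\beta^+)$ lies below the largest of the last $M$ objective values by at least $\sigma\eta\|\beta^+-\beta\|_2^2/2$, where $\sigma\in(0,1)$. Otherwise $\eta$ is increased by a fixed factor. The first trial of the next iteration is the Barzilai–Borwein quotient
$$\frac{(\nabla f(\beta^+)-\nabla f(\beta))^\top(\beta^+-\beta)}{\|\beta^+-\beta\|_2^2},$$
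clipped to $[\underline\eta,\overline\eta]$. We regard the algorithm as stopped if $\beta^+=\beta$.

**Theorem 3.4.** *Suppose Assumption 2.1. There is $c_0=c_0(p,\mu)>0$ such that, for $2p+3\le k\le c_0l$ and $1\le K\le c_0l$, there are $y$ and a set $U$ of $K$ knots with $E(U)>0$,*
$$E(U)\ge c\,k\,l^{2p+1}E_k,$$
*and the following property. Start GIST at $\beta=0$, with $\gamma$ satisfying (3) and $\overline\eta$ at least the Lipschitz constant of $\nabla f$. Whatever the other parameters are, all subsequent iterates have support $U$ and converge to $\beta(s_U)$.*

See Appendix A.5 for the proof. Early stopping and refitting do not help, because the support never changes. The theorem does not depend on our choice of units, since a change of units only rescales $\gamma$ and the step parameters. For data on $[0,1)$ and the unnormalized loss of [17], the Lipschitz constant is at most $nl$. The value $\overline\eta=10^6$ used there therefore meets the condition whenever $nl\le10^6$.

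## 4 Concluding Remarks

We have measured how far the local optimality guarantee of [17] can be improved by exchanging knots. In the range $k\ge2p+3$, $C_0k\le K\le l/2$, each additional exchanged knot gains a factor of order $l^2$ until $r=p+1$. The value $r=p+2$ is the first to give a guarantee that does not deteriorate as the grid is refined.

The results concern worst-case responses and exact arithmetic. We have not optimized $C_0$, and we do not determine the gap for $K=k$. Assumption 2.1 requires at least $p+1$ observations per cell, so it excludes those experiments of [17] in which $l$ is close to or larger than $n$. That regime and the effect of a roughness penalty remain to be studied.

## Appendix A. Proofs of theorems

### A.1 Preliminaries

Intervals in subscripts of norms are half-open with integer endpoints. By Assumption 2.1, $\|s\|_I^2$ is within a factor $\mu$ of $\int_Is^2$ for $s\in S$. Also $\|u\|_I^2\le\mu|I|\sup_Iu^2$ for any function $u$. Equivalence of norms on $\mathcal P$ gives
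$$\sup_{I^+}|q|\le C|I|^{-1/2}\|q\|_I\quad(q\in\mathcal P),\qquad|\beta_t(s)|\le C\|s\|\quad(s\in S), \tag{6}$$
where $I^+$ is concentric with $I$ and three times as long. The second bound holds because $\beta_t(s)$ is the jump of the leading coefficient of $s$ at $t$.

For splines on a given interval with given simple interior knots, we use the B-spline basis $(N_i)$ in which both endpoints are repeated $p+1$ times [6]. The $N_i$ are nonnegative and sum to one. Each is determined by $p+2$ consecutive knots, which span its support $I_i$. Every point lies in at most $p+1$ supports. For $s=\sum_ic_iN_i$,
$$c_i^2|I_i|\le C\|s\|_{I_i}^2,\qquad c\sum_ic_i^2|I_i|\le\|s\|^2\le C\sum_ic_i^2|I_i|, \tag{7}$$
where $\|s\|$ is taken over the given interval.

For the $L^2$ norm, the first inequality is de Boor's local stability theorem [5], whose constant depends on $p$ but not on the knots. The other two follow by summation and by Jensen's inequality. Assumption 2.1 transfers all three to our norm.

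### A.2 Proof of Theorem 3.1

We begin by showing that a spline with few knots cannot vary quickly.

**Lemma A.1.** *Let $1\le r\le p+1$, $m=p+1-r$ and $K\le l/2$. If $u\in S$ has at most $r$ knots in $(K,l)$, then*
$$|u^{(m)}(x)|\le Cl^{-m-1/2}\|u\|$$
*at every non-integer $x\in[5l/8,7l/8]$.*

*Proof.* Expand $u$ in B-splines on $[K,l)$, with knot sequence $(\tau_i)$ and coefficients $c_i^{(0)}$. By the differentiation formula [6], $u^{(j)}=\sum_ic_i^{(j)}N_{i,p-j}$, where $N_{i,p-j}$ has degree $p-j$ and knots $\tau_i,\dots,\tau_{i+p-j+1}$, and
$$c_i^{(j)}=(p-j+1)\,\frac{c_i^{(j-1)}-c_{i-1}^{(j-1)}}{\tau_{i+p-j+1}-\tau_i}.$$

Call $(i,j)$ active if $\tau_i<x<\tau_{i+p-j+1}$. For $j\le m$, the function $N_{i,p-j}$ has $p-j+2\ge r+1$ knots, so one of them is $K$ or $l$. If $(i,j)$ is active, its support therefore has length at least $l/8$.

By (7), $|c_i^{(0)}|\le Cl^{-1/2}\|u\|$ for active $(i,0)$. If $(i,j)$ is active and $j\ge1$, so are $(i,j-1)$ and $(i-1,j-1)$. Induction gives $|c_i^{(j)}|\le Cl^{-j-1/2}\|u\|$ for all active pairs with $j\le m$. Finally, $u^{(m)}(x)$ is a convex combination of the active $c_i^{(m)}$. ∎

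*Proof of Theorem 3.1.* Put $m=p+1-r$ and $\varepsilon=l^{-m-1/2}$. Let $U'\ne U$ be an $r$-exchange and let $u=s_{U'}-\theta s_0$. Then $u$ has at most $r$ knots in $(K,l)$.

Consider a summand $w_a$ of the packet. We have $\langle w_a,u\rangle=0$ unless $u$ has a knot in $(a,a+2p+2)$, which happens for at most $r$ summands. For these, subtract from $u$ its Taylor polynomial of degree $m-1$ at $a$, or subtract nothing if $m=0$. This leaves the inner product unchanged. Since $m\le p$, Taylor's formula applies, and Lemma A.1 bounds the remainder by $C\varepsilon\|u\|$ on $[a,a+2p+2)$. Hence
$$|\langle w,u\rangle|\le C\varepsilon\|u\|.$$

Since $|U'|\le|U|$ and $U'\neq U$, some $t\in U$ is missing from $U'$. There $|\beta_t(u)|\ge\theta/p!$, so $\|u\|\ge c\theta$ by (6). Take $\theta$ to be a sufficiently large constant times $\varepsilon$. Then
$$E(U')-E(U)=\|w-u\|^2-\|w\|^2\ge\|u\|\big(\|u\|-2C\varepsilon\big)>0 .$$
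The stated ratio follows from (5), because $\varepsilon^{-2}=l^{2(p-r)+3}$ and $k'\ge ck$. ∎

### A.3 Proof of Theorem 3.2

As in other analyses of local search [2, 14], we compare the best gain from an insertion with the average cost of a deletion. Fix $U$ and write $\rho=y-s_U$. Define $g_r\ge0$ by
$$g_r^2=\max_{|A|\le r}\big(E(U)-E(U\cup A)\big)=\max_{|A|\le r}\|s_{U\cup A}-s_U\|^2 .$$
Then $\rho\perp S(U)$ and $g_1\le g_r$. Moreover,
$$|\langle\rho,u\rangle|=|\langle s_{U\cup A}-s_U,u\rangle|\le g_r\|u\|\qquad\text{if }u\in S(U\cup A),\ |A|\le r. \tag{8}$$
Put $\Lambda_r=l^{2(p-r)+3}$ for $r\le p+1$, and $\Lambda_{p+2}=1$.

**Lemma A.2.** *If $1\le r\le p+2$ and $|V|\le k$, then $E(U)-E(U\cup V)\le Ck\Lambda_rg_r^2$.*

*Proof.* Let $(N_i)$ be the B-spline basis of $S(U\cup V)$. We first show that
$$|\langle\rho,N_i\rangle|\le C\Lambda_r^{1/2}g_r|I_i|^{1/2}. \tag{9}$$
For $r=p+2$ this is immediate from (8).

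Let $r\le p+1$. For integers $t\ge-p$ define, on $[0,l)$,
$$\psi_t^{(m)}=\sum_{j=0}^m(-1)^j\binom mj\varphi_{t+j}.$$
The function $\psi_t^{(r-1)}$ has at most $r$ knots. As a difference of order $r-1\le p$ of $\varphi_t$, it is bounded by $Cl^{p-r+1}$. Thus (8) gives $|\langle\rho,\psi_t^{(r-1)}\rangle|\le C\Lambda_r^{1/2}g_r$. The same bound holds for $\psi_t^{(p)}$, because $\psi_t^{(m+1)}=\psi_t^{(m)}-\psi_{t+1}^{(m)}$.

Write $N_i=\sum_j\alpha_jB_j$. By (1), $p!B_j=\psi_j^{(p)}-\psi_{j+1}^{(p)}$. Also $\psi_{-p}^{(p)}\in\mathcal P$ and $\psi_l^{(p)}=0$. Summation by parts gives
$$p!\,\langle\rho,N_i\rangle=\sum_{j=-p+1}^{l-1}(\alpha_j-\alpha_{j-1})\langle\rho,\psi_j^{(p)}\rangle .$$
Since $|I_i|\ge1$, it suffices to show $\sum_j|\alpha_j-\alpha_{j-1}|\le C$.

This is clear for $p=0$, where $N_i$ is the indicator of an interval. For $p\ge1$, both $B_{j-1}$ and $B_j$ are nonzero on the cell starting at $\max(j,0)$. The B-splines that are nonzero on a cell form a basis of $\mathcal P$ there and sum to one. So $|\alpha_j-\alpha_{j-1}|$ is at most $C$ times the oscillation of $N_i$ on that cell. Each cell is used at most $p$ times. The total variation of $N_i$ is at most $C$, since it has at most $p+1$ nonzero polynomial pieces with values in $[0,1]$. This proves (9).

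Now let $d=s_{U\cup V}-s_U=\sum_ic_iN_i$. All but at most $(p+2)k$ of the $N_i$ belong to $S(U)$ and are orthogonal to $\rho$. By (9), the Cauchy–Schwarz inequality and (7),
$$\|d\|^2=\langle\rho,d\rangle\le C(k\Lambda_r)^{1/2}g_r\Big(\sum_ic_i^2|I_i|\Big)^{1/2}\le C(k\Lambda_r)^{1/2}g_r\|d\|.$$
The lemma follows because $\|d\|^2=E(U)-E(U\cup V)$. ∎

Call an interval a *window* if its closure contains at least $3p+4$ points of $U$. The next lemma bounds the cost of a deletion through B-spline coefficients, an idea familiar from knot removal [13].

**Lemma A.3.** *Let $|U|=K$ and $1\le r\le p+2$. Let $\Omega$ be a union of $Q\ge1$ disjoint windows, and let $s\in S$ be a polynomial on each of them. Then there is an $r$-exchange $U'$ with $|U'|=K$ and*
$$E(U')\le E(U)-g_r^2+\frac CQ\big(g_r^2+\|s-s_U\|_\Omega^2\big).$$

*Proof.* Let $A$ attain $g_r$ and put $U^+=U\cup A$. Since $\|s_{U^+}-s_U\|=g_r$, one of the windows, say $W$, satisfies
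$$\|s_{U^+}-s\|_W^2\le\frac2Q\big(g_r^2+\|s-s_U\|_\Omega^2\big).$$
Let $q\in\mathcal P$ agree with $s$ on $W$. Take $3p+4$ consecutive points of $U^+$ in the closure of $W$, and let $D$ consist of the middle $p+2$.

Expand $s_{U^+}-q$ in the B-spline basis of $S(U^+)$. Let $d$ be the sum of the terms whose B-spline has a knot in $D$. These B-splines are supported in $W$, so (7) gives $\|d\|^2\le C\|s_{U^+}-s\|_W^2$.

We have $s_{U^+}-d\in S(U^+\setminus D)$ and $d\perp y-s_{U^+}$. Hence
$$E(U^+\setminus D)\le E(U)-g_r^2+\|d\|^2.$$
Finally, $|U^+\setminus D|\le K\le|U^+|$. Restoring points of $D$ until the size is $K$ does not increase $E$. ∎

To use Lemma A.3 with $s$ an optimal $k$-knot spline, we need a bound on $\|s-s_U\|_\Omega$ that does not involve $E(U)$. The next two lemmas provide it.

**Lemma A.4.** *If a closed interval of length $H$ contains an integer $t$ and $p+1$ points of $U$, then $|\langle\rho,\varphi_t\rangle|\le Cg_1H^{p+1/2}$.*

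*Proof.* The inner product is zero unless $t$ is a candidate outside $U$. In that case let $N$ be the B-spline whose knots are $t$ and the given points $\tau_0,\dots,\tau_p$, and let $I$ be its support. By the divided difference formula for $N$,
$$|\beta_t(N)|=\frac{|I|}{\prod_i|t-\tau_i|}\ge|I|^{-p}.$$
Also $\langle\rho,N\rangle=\beta_t(N)\langle\rho,\varphi_t\rangle$, and $|\langle\rho,N\rangle|\le Cg_1|I|^{1/2}$ by (8). The result follows from $|I|\le H$. ∎

**Lemma A.5.** *Suppose $y\in S$. Let $u_1<\dots<u_R$ be consecutive points of $U$, with $R\ge2p+4$. If $s\in S$ is a polynomial on $[u_1,u_R)$, then*
$$\|s-s_U\|_{[u_{p+2},\,u_{R-p-1})}\le C\big(g_1+\|y-s\|_{[u_1,u_R)}\big).$$

*Proof.* We use a cutoff argument of Caccioppoli type. Put
$$b=s-s_U,\qquad e=y-s,\qquad\omega=g_1+\|e\|_{[u_1,u_R)},$$
so that $\rho=b+e$. Let $J=[u_1,u_{p+2})$ and $H=|J|\ge p+1$. A small $\delta>0$ will be fixed at the end. Constants $C_\delta$ may depend on it, while constants $C$ do not.

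*Step 1: choosing where to cut.* We find integers $a$ and $h\ge1$ such that $Z=[a-ph,a+h)\subset J$, the function $b$ is a polynomial on $[a,a+h)$, and
$$H\le C_\delta h,\qquad\|b\|_Z\le\delta\|b\|_{[a,u_{p+2})}+C_\delta\omega. \tag{10}$$
Let $m\ge p+1$ be an integer.

Suppose first that $H\ge(p+1)(m+p)$. Let $[u_i,u_{i+1})$ be the longest knot interval in $J$, and set
$$h=\lfloor(u_{i+1}-u_i)/(m+p)\rfloor,\qquad a=u_i+ph.$$
Then $h\ge1$, $H\le2(p+1)(m+p)h$, and $b$ is a polynomial on $[a-ph,a+mh)$. By (6),
$$\|b\|_Z\le Cm^{-1/2}\|b\|_{[a,a+mh)}.$$
Fix $m$, depending only on $\delta,p,\mu$, so that $Cm^{-1/2}\le\delta$. Then (10) holds.

Suppose instead that $H<(p+1)(m+p)$. Take $h=1$ and $a=u_1+p$. Since $y\in S$, we can write $\rho=\sum_j\alpha_jB_j$. By (1) and Lemma A.4,
$$|\langle\rho,B_j\rangle|\le Cg_1(H+|j-a|)^{p+1/2}.$$
The Gram matrix $\mathcal G$ of the $B_j$ has zero entries for $|i-j|>p$. Its spectrum lies in some $[c,C]$, by norm equivalence on each cell. The series $\mathcal G^{-1}=C^{-1}\sum_{\nu\ge0}(\mathrm{Id}-\mathcal G/C)^\nu$ therefore gives
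$$|(\mathcal G^{-1})_{ij}|\le C\exp(-c|i-j|),$$
which is the decay estimate of Demko [7]. Hence $|\alpha_i|\le Cg_1H^{p+1/2}\le C_\delta g_1$ for $|i-a|\le2p$. These indices include all B-splines that are nonzero on $Z$. Thus $\|b\|_Z\le\|\rho\|_Z+\|e\|_Z\le C_\delta\omega$, and (10) holds again.

The same argument in $J'=[u_{R-p-1},u_R)$ gives $a'$, $h'$ and $Z'=[a'-h',a'+ph')\subset J'$. Here $b$ is a polynomial on $[a'-h',a')$, and the mirror image of (10) holds. With $X=[a,a')$, we obtain
$$\xi:=\|b\|_Z+\|b\|_{Z'}\le2\delta\|b\|_X+C_\delta\omega. \tag{11}$$

*Step 2: the test function.* Write the polynomial pieces of $b$ on $[a,a+h)$ and $[a'-h',a')$ as
$$\sum_{i=0}^pc_i(x-a+ih)^p\qquad\text{and}\qquad\sum_{i=0}^pc_i'(x-a'-ih')^p .$$
Both families of powers are bases of $\mathcal P$. Scaling gives $|c_i|\le Ch^{-p-1/2}\xi$ and $|c_i'|\le C(h')^{-p-1/2}\xi$. Define
$$v=\sum_{i=0}^pc_i\varphi_{a-ih}+\sum_{t\in U,\ a<t<a'}\beta_t(b)\varphi_t-\sum_{i=0}^pc_i'\varphi_{a'+ih'} .$$
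Then $v=b$ on $X$ and $v=0$ outside $Z\cup X\cup Z'$. The norm of $v$ outside $X$ is at most $C\xi$.

The middle sum is orthogonal to $\rho$. Lemma A.4 and the first inequality of (10), applied at both ends, give $|\langle\rho,v\rangle|\le C_\delta g_1\xi$. Since $\langle b,v\rangle=\langle\rho,v\rangle-\langle e,v\rangle$,
$$\|b\|_X^2\le C_\delta g_1\xi+\omega\big(\|b\|_X+C\xi\big)+C\xi^2 .$$
Insert (11) and choose $\delta$ so that $8C\delta^2\le1/2$. With $\delta$ now fixed, we get $\|b\|_X^2\le C(\omega\|b\|_X+\omega^2)$, and so $\|b\|_X\le C\omega$. The interval $X$ contains the one in the statement. ∎

We next count windows. Let $|U|=K$, and let $V$ attain $E_k$. The points of $V$ split $U\setminus V$ into at most $k+1$ runs of consecutive points. Discard the first and last $p+1$ points of each run. Divide the rest into disjoint groups of $3p+4$ consecutive points, dropping any incomplete group.

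Each group spans a window on which $s_V$ is a polynomial. Let $\Omega$ be the union of these windows. For $K\ge C_0k$ with $C_0$ large, their number satisfies
$$Q\ge\frac{K-k-(k+1)(5p+5)}{3p+4}\ge cK. \tag{12}$$

*Proof of Theorem 3.2.* Let $U$ be $r$-exchange optimal. If $|U|<K$, then $g_1=0$. In that case $\rho\perp S$ by (8), and $E(U)\le E_k$. So let $|U|=K$.

Replacing $y$ by its projection onto $S$ subtracts the same nonnegative number from every value of $E$. Since the claimed bound is at least one, we may assume $y\in S$.

Apply Lemma A.5 with $s=s_V$ to each run that contains a window. The runs span disjoint intervals, so
$$\|s_V-s_U\|_\Omega^2\le C(kg_r^2+E_k).$$
By Lemma A.3, (12) and the optimality of $U$,
$$g_r^2\le\frac CK(kg_r^2+E_k).$$
For $C_0$ large this gives $g_r^2\le CE_k/K$. Lemma A.2 now yields
$$E(U)\le E(U\cup V)+Ck\Lambda_rg_r^2\le\Big(1+C\frac kK\Lambda_r\Big)E_k . \qquad∎$$

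### A.4 Proof of Theorem 3.3

*Proof.* Let $V$ attain $E_k$. Put $g=g_{p+2}$ and $\Delta=E(U)-E(U\cup V)$. By Lemma A.2,
$$E(U)-E_k\le\Delta\le Ckg^2.$$
Because $E(V)<E(U)$, both $s_U$ and $s_V$ are within distance $\sqrt\Delta$ of $s_{U\cup V}$. Hence $\|s_V-s_U\|^2\le Ckg^2$.

For $C_0$ large, Lemma A.3 and (12) give a $(p+2)$-exchange $U'$ of size $K$ with
$$E(U')\le E(U)-g^2+C\frac kKg^2\le E(U)-\frac{g^2}2\le E(U)-\frac ck\big(E(U)-E_k\big).$$
This is the first claim. It implies $E(U)\le E_k$ for every $(p+2)$-exchange optimal set of size $K$. Smaller optimal sets have $g_1=0$ and satisfy the same inequality, as above. Finally, optimality for $r\ge p+2$ implies optimality for $p+2$. ∎

### A.5 Proof of Theorem 3.4

*Proof.* We confine the iterates to the line through a leading sparse eigenvector. Such a vector is a fixed point of the truncated power iteration [18].

Let $G=(\langle\ell_t,\ell_{t'}\rangle)$, which is positive definite by Assumption 2.1. Let $v$ maximize $v^\top Gv$ among Euclidean unit vectors with at most $K$ nonzero entries, and let $\lambda$ be the maximum. Choose a set $U$ of size $K$ containing the support of $v$. Then $v$ is a leading eigenvector of the submatrix indexed by $U$, so
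$$(Gv)_t=\lambda v_t\qquad(t\in U).$$
Put $\tau=\lambda\min_{t\in U}|v_t|$.

*Step 1: the entries of $Gv$.* We show that, if $c_0$ is small,
$$\tau\ge c\sqrt\lambda\,l^{p+1/2},\qquad|(Gv)_t|<\tau\ \ (t\notin U),\qquad|(Gv)_t|\le\tau/2\ \ (t\le k). \tag{13}$$

Note that $\ell_0=\ell_l=0$. For integers $0\le t,t'\le l$,
$$\|\ell_t-\ell_{t'}\|\le\|\varphi_t-\varphi_{t'}\|\le Cl^p|t-t'|^{1/2}. \tag{14}$$
Rescaling to $[0,1]$ shows that $\|\ell_{\lfloor l/2\rfloor}\|\ge cl^{p+1/2}$. Testing with equal entries on $K$ consecutive central candidates and using (14), we obtain $\lambda\ge cKl^{2p+1}$.

Some entry of $Gv$ therefore has magnitude at least $\lambda/\sqrt K\ge c\sqrt\lambda\,l^{p+1/2}$. We have $(Gv)_t=\langle\ell_t,Lv\rangle$ and $\|Lv\|=\sqrt\lambda$. By (14), all entries within distance $K\le c_0l$ of this one satisfy the same bound with $c/2$ in place of $c$. At least one of these entries has its index outside $U$.

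Suppose that $t\notin U$, $(Gv)_t\ne0$ and $|(Gv)_t|\ge\tau$. In $U$, replace an index attaining $\tau$ by $t$. Let $u$ be the restriction of $Gv$ to the new set, normalized to unit length. Then
$$\lambda\le u^\top Gv\le(u^\top Gu)^{1/2}\lambda^{1/2}\le\lambda .$$
Equality in the Cauchy–Schwarz inequality forces $u=v$, which contradicts $u_t\ne0$. So every nonzero entry outside $U$ has magnitude less than $\tau$. Together with the preceding paragraph, this proves the first two claims of (13).

The third claim follows from the first and from (14) with $t'=0$, after decreasing $c_0$. In particular, every point of $U$ exceeds $k$.

*Step 2: the data.* Let $w$ be a packet on $1,\dots,k$. Then $w\perp S(U)$. For each summand, $\langle w_a,\varphi_t\rangle$ vanishes unless $a<t<a+2p+2$, and in that case it is bounded by $C$. Hence $\langle w,\ell_t\rangle=\langle w,\varphi_t\rangle$ is bounded by $C$ and vanishes for $t>k$.

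Take $\theta=c\tau$ with $\theta|\langle w,\ell_t\rangle|\le\tau/4$ for all $t$, and set
$$y=Lv+\theta w.$$
Then $\bar y=y$, $s_U=Lv$, $E(U)=\theta^2k'$ and $E_k\le\|Lv\|^2=\lambda$. By (13), $E(U)\ge ck\,l^{2p+1}E_k$.

*Step 3: the iterates.* Consider a point $\beta=\zeta v$ with $0\le\zeta\le2$. There
$$-\nabla_tf(\beta)=(1-\zeta)(Gv)_t+\theta\langle w,\ell_t\rangle .$$
On $U$, the vector $\beta-\nabla f(\beta)/\eta$ equals $\zeta^+v$, where
$$\zeta^+=\zeta+(1-\zeta)\lambda/\eta.$$
Outside $U$, its entries have magnitude less than $\tau/\eta$, by (13).

If $\zeta=0$ or $\eta\ge\lambda$, then $\zeta^+\ge\lambda/\eta$. The entries on $U$ then have magnitude at least $\tau/\eta$ and are strictly the $K$ largest. Moreover,
$$\tau\le\max_t\|\ell_t\|\sqrt\lambda\le\max_t\|\ell_t\|\,\|\bar y\|<\gamma,$$
so the other entries are thresholded to zero. In these two cases, therefore, $\beta^+=\zeta^+v$.

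On the line through $v$,
$$F(\zeta v)=\tfrac12\lambda(1-\zeta)^2+\tfrac12\theta^2k'.$$
A trial with $\eta\ge\lambda$ decreases $F$ by $(\eta-\lambda/2)(\zeta^+-\zeta)^2$ and is accepted. The first iteration starts at $\zeta=0$, so all its trials lie on the line and its line search terminates. The accepted trial decreases $F$ and hence has $\zeta^+\in(0,2)$.

The Barzilai–Borwein quotient of two distinct points on the line is $\lambda$. Since $\lambda\le\lambda_{\max}(G)\le\overline\eta$, the next trial value is $\eta=\max(\underline\eta,\lambda)$. By induction, this value is tried and accepted in every later iteration, and
$$1-\zeta^+=(1-\lambda/\eta)(1-\zeta).$$
Thus $\zeta$ stays in $(0,2)$ and tends to $1$. All iterates after the initial one have support $U$ and converge to $v=\beta(s_U)$. ∎
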